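# Shared Independent Component Analysis with More Components than Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identifiability of Shared Independent Component Analysis (ShICA), in which each of $m$ views linearly mixes a noisy copy of the same $p$ independent components. Richard et al. proved identifiability for invertible mixing matrices, provided that any two Gaussian components have different noise variances in some view. We remove the invertibility requirement and find the exact number of components that can be identified with $d<p$ sensors per view. Suppose that $g\ge 2$ components are Gaussian and that any two of them have different noise variances in at least $\ell\ge4$ views. We show that generic mixing matrices and all noise variances are identifiable as soon as $\binom g2<\ell\,(d(d+1)/2-p)$. The noise need not be Gaussian. The bound is sharp, including the case of equality, and it fails for $\ell=2$ and $\ell=3$. In particular, for $m\ge4$, the overcomplete Gaussian model is identifiable at almost every parameter if and only if $p(p+2m-1)<md(d+1)$. For three Gaussian views the threshold is about $3d/2$, and we locate it to within two components.

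## 1 Introduction

In a multi-subject neuroimaging study, each subject provides a view of the response to a common stimulus. The number of sensors is set by the recording device, and nothing prevents the number of active brain sources from being larger. It is then natural to ask how far additional subjects can make up for missing sensors.

Shared ICA, due to Richard, Ablin, Thirion, Gramfort and Hyvärinen [1], is a probabilistic model for such data. Their main theorem shows that it is identifiable from three views, even with Gaussian components, if the noise levels are diverse. That theorem needs invertible mixing matrices. Later multi-view results of this kind also need square or full column rank mixing [2, 3].

Overcomplete ICA does allow more components than sensors [4, 5]. However, it tolerates at most one Gaussian component, so applying it to the stacked views does not separate several of them.

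This work shows that noise diversity separates many more Gaussian components than there are sensors, and determines how many. With $m\geq4$ views and $d$ sensors per view, the limit is about $d\sqrt m$ for large $d$. It reaches $d(d+1)/2-1$ for large $m$.

We first state the identifiability theorem and its converse. We then describe the two steps behind it: separating the shared covariance from the noise, and removing the rotation of the Gaussian components. Next, we show that the original diversity assumption has to be strengthened in the overcomplete case. Proofs are given in Appendix A, and three views are treated in Appendix B.

## 2 Overcomplete ShICA: an exact identifiability threshold

**Notation.** We set $\tau(w)=w(w+1)/2$. The block diagonal matrix with blocks $M_1,M_2,\dots$ is $\operatorname{diag}(M_1,M_2,\dots)$. The $j$-th diagonal entry of $\Sigma_i$ is $\Sigma_{ij}$. A property holds for *generic* $A$ if it holds outside a proper algebraic subset, and hence almost everywhere.

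**Model Definition.** We observe $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ with
$$
\mathbf x_i=A_i(\mathbf s+\mathbf n_i),\qquad A_i\in\mathbb R^{d\times p}. \tag{1}
$$
The entries of $\mathbf s$ are independent and centered, with unit variance. The vectors $\mathbf s,\mathbf n_1,\dots,\mathbf n_m$ are mutually independent. Each $\mathbf n_i$ is centered, with a positive diagonal covariance $\Sigma_i$. The model of [1] is the case of Gaussian noise and invertible $A_i$.

We order the components so that the first $g$ are Gaussian and the last $h=p-g$ are not. Stacking the $A_i$ gives $A=[G,B]\in\mathbb R^{md\times p}$, where $G$ has $g$ columns. The $j$-th columns of $A$ and $A_i$ are $\mathbf a_j$ and $\mathbf a_{ij}$. For an orthogonal matrix $Q$ of size at most $p$, we write $\tilde Q=\operatorname{diag}(Q,I)$ for its extension to size $p$.

**Identifiability.** Let $\Theta=(A,\Sigma_1,\dots,\Sigma_m)$. We say that $\Theta$ is *identifiable* if every $\Theta'$ that produces the same joint law of the views satisfies
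$$
A_i'=A_iP,\qquad \Sigma_i'=P^\top\Sigma_iP\qquad\text{for all } i,
$$
for a single signed permutation matrix $P$. The competing model may use any mixing matrices, and any component and noise distributions allowed in (1).

When $p\le d$, generic $A_i$ have full column rank, and [1] applies for Gaussian noise after restricting each view to its column space. We therefore take $p>d$ throughout.

**Assumption 1** (Noise diversity of order $\ell$). *For all $j<j'\le g$, there are at least $\ell$ views $i$ with $\Sigma_{ij}\ne\Sigma_{ij'}$.*

The assumption of [1] is the case $\ell=1$. Almost every choice of noise variances has $\ell=m$.

**Assumption 2** (Number of components). *Either*
$$
\binom g2<\ell\,\big(\tau(d)-p\big), \tag{2}
$$
*or $g\le1$ and $p\le\tau(d)$.*

**Theorem 1** (Identifiability). *Let $p>d$ and $4\le\ell\le m$. Fix any noise covariances satisfying Assumption 1, and suppose that Assumption 2 holds. Then $\Theta$ is identifiable for generic $A$. The exceptional set depends on the distributions only through $g$ and $\Sigma_1,\dots,\Sigma_m$.*

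Appendix A.1 contains the proof. The conclusion is global, and the noise variances need not be generic. Some restriction on $A$ is unavoidable: if two columns of one $A_i$ are collinear, their noise variances can be traded against each other, even when $A_i$ has full rank.

Condition (2) has a simple reading. The noise covariance $A_i\Sigma_iA_i^\top$ of a view has $\tau(d)$ entries, of which $p$ are spent on its own variances. What remains in $\ell$ views must determine a rotation with $\binom g2$ parameters. The next theorem covers every case in which Assumption 2 fails.

**Theorem 2** (Sharpness). *Let $p>d$ and $4\le\ell\le m$. Let the noises be Gaussian, with $\Sigma_i=I_p$ for $i>\ell$.*

*(a) If $\binom g2>\ell(\tau(d)-p)$, then for generic $(A,\Sigma_1,\dots,\Sigma_\ell)$ infinitely many parameters produce the same law as $\Theta$.*

*(b) If $\binom g2=\ell(\tau(d)-p)$ and $g\ge2$, then $\Theta$ is not identifiable on a nonempty open set of $(A,\Sigma_1,\dots,\Sigma_\ell)$.*

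This is proved in Appendix A.4. Almost all of these parameters satisfy Assumption 1, so Assumption 2 cannot be weakened. Taking $\ell=m$ and using Fubini's theorem gives a characterization.

**Corollary 1.** *Let $m\ge4$ and $p>d$, with Gaussian noises. Almost every $\Theta$ is identifiable if and only if Assumption 2 holds with $\ell=m$. If all components are Gaussian, this condition is*
$$
p\,(p+2m-1)<m\,d\,(d+1).
$$

The table gives the largest identifiable number of Gaussian components. The value $d=102$ is the number of magnetometers in the MEG experiments of [1].

| | Covered by [1] | $m=4$ | $m=10$ | $m=100$ |
|---|---|---|---|---|
| $d=10$ | 10 | 17 | 24 | 45 |
| $d=102$ | 102 | 201 | 314 | 930 |

For $m=d=10$, the value $p=25$ gives equality and is excluded by Theorem 2(b).

## 3 Recovery of the parameters via noise diversity

As in [1], we first use cross-covariances to reduce the ambiguity to a rotation, and then use the noise to remove it. The proof in [1] inverts the $A_i$ in both steps, so both need new arguments here.

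### 3.1 Separating the shared covariance from the noise

The covariance of the stacked views is
$$
C=GG^\top+BB^\top+\operatorname{diag}(A_1\Sigma_1A_1^\top,\dots,A_m\Sigma_mA_m^\top). \tag{3}
$$
Non-Gaussianity reveals the directions of the columns of $B$. The following result shows that the off-diagonal blocks of $C$ then determine their lengths, as well as $GG^\top$.

**Proposition 1.** *Let $m\ge4$, $p>d$ and $\binom g2\le m(\tau(d)-p)$. For generic $A$, the following holds. If $E$ is diagonal, $G'\in\mathbb R^{md\times g}$, and*
$$
\Delta=GG^\top+BEB^\top-G'G'^\top
$$
*is block diagonal with $d\times d$ blocks, then $E=0$ and $\Delta=0$.*

### 3.2 Removing the rotation

Cross-covariances cannot distinguish $G$ from $GQ$ for orthogonal $Q$. This information has to come from the noise covariances.

**Proposition 2.** *Let $p>d$, $g\ge2$ and $4\le\ell\le m$. Suppose that Assumption 1 and (2) hold. For generic $A$, if $Q\in O(g)$ and diagonal matrices $\Sigma_i'$ satisfy*
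$$
A_i\Sigma_iA_i^\top=A_i\tilde Q\,\Sigma_i'\,\tilde Q^\top A_i^\top\qquad\text{for all } i, \tag{4}
$$
*then $Q$ is a signed permutation matrix.*

A comparison of the numbers of equations and unknowns does not prove this. When $\Sigma_i-\tilde Q\Sigma_i'\tilde Q^\top$ has low rank, (4) imposes fewer conditions on $A_i$ than expected. We show in Lemma 3 that such rotations are rare: a family of non-diagonal rotated covariances, each imposing $\gamma$ conditions on one view, has dimension less than $\ell\gamma$. Assumption 1 then lets us add these bounds over the views.

## 4 Diversity of order four is needed

One might hope to keep $\ell=1$, as in the square case. The next proposition shows that this order cannot guarantee identifiability once $g>d$.

**Proposition 3.** *Let $d\ge2$ and $m\ge3$, with Gaussian noises. Let $\Sigma_1=\dots=\Sigma_\ell$ have distinct diagonal entries, and let $\Sigma_i=I_p$ for $i>\ell$. Suppose that $\ell\le2$ and $g>d$, or that $\ell=3$ and $2g\ge3d+2$. Then $\Theta$ is not identifiable for generic $A$.*

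For example, take $d=20$. Condition (2) holds for $\ell=2$, $g=p=21$, and for $\ell=3$, $g=p=31$. Identifiability fails in both cases, so the hypothesis $\ell\ge4$ of Theorem 1 cannot be lowered.

## 5 Related Work

**Multi-view ICA.** The closest result is Theorem 1 of [1], from which we take the model and the idea of noise diversity. Pandeva and Forré [2] add view-specific sources, assuming non-Gaussian components and full column rank. Heurtebise et al. [3] use diversity across views for causal discovery, with square mixing. The identification conditions for independent vector analysis in [6] also concern square mixing.

**Overcomplete ICA.** The uniqueness of non-Gaussian directions goes back to Kagan, Linnik and Rao [7]; see also [4] and the recent account [8]. Our Lemma 1 is a variant of their argument. Wang and Seigal [5] characterize single-view identifiability with one Gaussian source and give its generic threshold. A second Gaussian source destroys identifiability in their setting, whereas all of ours may be Gaussian.

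**Coupled decompositions.** Gong et al. [9] obtain uniqueness for underdetermined joint source separation from several cross-covariance matrices per pair of datasets. Model (1) supplies only $A_iA_k^\top$ for each pair, and these matrices are invariant under a common rotation.

**Factor analysis.** Bekker and ten Berge [10] proved generic global identifiability of diagonal noise below the Ledermann bound. Stanton et al. [11] study the multi-channel case. These results identify covariance terms and leave the rotation free. Proposition 1 is of the same type, and follows [10] in bounding the dimension of the exceptional loadings.

**Limitations.** Our results concern the population distribution, and give no algorithm or sample complexity. For $\ell<m$, the threshold is sharp over the class of noise variances in Assumption 1, but particular variances may allow more components. For $m=3$ we treat only the Gaussian model, and leave up to two values of $p$ undecided.

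## 6 Conclusion and Future work

ShICA does not need as many sensors as components. With four or more views, one inequality decides whether the overcomplete model is identifiable almost everywhere, for any split between Gaussian and non-Gaussian components. It remains open whether an efficient estimator can reach this threshold.

## References

[1] H. Richard, P. Ablin, B. Thirion, A. Gramfort, A. Hyvärinen. Shared independent component analysis for multi-subject neuroimaging. *NeurIPS*, 2021.

[2] T. Pandeva, P. Forré. Multi-view independent component analysis with shared and individual sources. *UAI*, 2023.

[3] A. Heurtebise, O. Chehab, P. Ablin, A. Gramfort, A. Hyvärinen. Multi-view causal discovery without non-Gaussianity: identifiability and algorithms. arXiv:2502.20115.

[4] J. Eriksson, V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters* 11, 2004.

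[5] K. Wang, A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

[6] M. Anderson, G.-S. Fu, R. Phlypo, T. Adalı. Independent vector analysis: identification conditions and performance bounds. *IEEE Transactions on Signal Processing* 62, 2014.

[7] A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[8] P. Forré. Foundations of independent component analysis. arXiv:2608.13229.

[9] X.-F. Gong, Q.-H. Lin, F.-Y. Cong, L. De Lathauwer. Double coupled canonical polyadic decomposition for joint blind source separation. arXiv:1612.09466.

[10] P. A. Bekker, J. M. F. ten Berge. Generic global identification in factor analysis. *Linear Algebra and its Applications* 264, 1997.

[11] G. Stanton, D. Ramírez, I. Santamaria, L. Scharf, H. Wang. Multi-channel factor analysis: identifiability and asymptotics. arXiv:2407.18896.

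[12] S. Friedland. Matrices with prescribed off-diagonal elements. *Israel Journal of Mathematics* 11, 184–189, 1972.

[13] A. Massarenti, M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Mathematical Journal*, 2024. arXiv:2210.13524.

## A Proofs and Lemmas

Dimension counts are made over $\mathbb C$, with transposition and no conjugation. All sets involved are constructible. We use the fibre dimension theorem, and the fact that fibre dimension is a constructible function. A set of positive complex codimension meets the real matrices inside a proper algebraic subset.

For integers $w,k\ge0$, let
$$
\Phi_w(k)=\sum_{a=0}^{k-1}(w-a)_+=\sum_{b=1}^w\min(b,k).
$$
This is nondecreasing in $w$ and in $k$. It equals $k(2w+1-k)/2$ for $k\le w+1$, and $\tau(w)$ for $k\ge w$. For $k\le w$, it is the dimension of the irreducible variety of symmetric $w\times w$ matrices of rank at most $k$.

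For $g\ge2$ and a nonzero symmetric $2\times2$ matrix $\omega$, define the $g$-dimensional space
$$
\mathcal D_\omega=\{\operatorname{diag}(S,t_3,\dots,t_g):\ S\text{ symmetric of size }2,\ \operatorname{tr}(\omega S)=0\}.
$$
For $\omega_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, this is the space of diagonal matrices. Other values of $\omega$ are needed only for Theorem 2(b).

For a symmetric $g\times g$ matrix $N$, let $Z_\omega(N)$ be the set of $X\in\mathbb C^{d\times p}$ of rank $d$ such that
$$
X\operatorname{diag}(N-D,E)\,X^\top=0\quad\text{for some }D\in\mathcal D_\omega\text{ and some diagonal }h\times h\text{ matrix }E.
$$
Let $\gamma_\omega(N)$ be its codimension, taken to be $\infty$ if the set is empty.

### A.1 Proof of Theorem 1

Let $\Theta'$ produce the same law. For generic $A$, Lemma 1 shows that each column of $B$ is collinear with a nonzero column of $A'$. Distinct columns of $B$ give distinct columns of $A'$. After reordering, $A'=[G',BT]$ with $T$ diagonal.

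By (3), the matrix $GG^\top+B(I-T^2)B^\top-G'G'^\top$ is block diagonal. Assumption 2 implies the hypothesis of Proposition 1, so $T^2=I$ and $G'G'^\top=GG^\top$. After sign changes, $A'=A\tilde Q$ with $Q\in O(g)$. The diagonal blocks of (3) now give (4).

The matrix $Q$ is a signed permutation, by Proposition 2 if $g\ge2$ and trivially otherwise. Put $P=\tilde Q$. Then $\Sigma_i-P\Sigma_i'P^\top$ is diagonal, and $A_i(\Sigma_i-P\Sigma_i'P^\top)A_i^\top=0$.

Rank one matrices span the symmetric matrices, and $p\le\tau(d)$. Hence the matrices $\mathbf a_{ij}\mathbf a_{ij}^\top$, $j\le p$, are linearly independent for generic $A_i$. It follows that $\Sigma_i'=P^\top\Sigma_iP$. ∎

### A.2 Proof of Proposition 1

Put $w=md-g$. We first show that
$$
w>\frac{md}2+1,\qquad \tau(w)>m\tau(d)+h. \tag{5}
$$
The hypothesis and $p>d$ give
$$
(g+1)^2=g(g-1)+3g+1\le md^2+md+1-(2m-3)p<md^2 .
$$
So $g+1<d\sqrt m\le md/2$, which is the first inequality.

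For the second, suppose first that $g<d$. Then $w\ge(m-1)d+1$, so
$$
2\tau(w)>(m-1)^2d^2+3(m-1)d\ge2(m+1)\tau(d).
$$
This suffices because $h\le p\le\tau(d)$. If $g\ge d$, we use $w\ge g$ to get $\tau(w)+\binom g2\ge(w^2+g^2)/2\ge (md)^2/4\ge md^2$. Therefore
$$
\tau(w)\ge md^2-m(\tau(d)-p)=m\tau(d)+m(p-d)>m\tau(d)+h .
$$

*Counting solutions.* Write $G'G'^\top=LL^\top$, where $L$ has $g'\le g$ independent columns. Fix $g'$, the rank $e$ of $E$, and the ranks $\rho_i$ of the blocks of $\Delta$. Put $\rho=\sum_i\rho_i$ and $s=\lceil(e+\rho)/2\rceil$. We must exclude $s\ge1$.

The pair $(E,\Delta)$ has $e+\sum_i\Phi_d(\rho_i)$ parameters. For each such pair, apply Lemma 2 to $[G,B,L]$ and $J=\operatorname{diag}(I_g,E,-I_{g'})$. The solutions $(A,L)$ have codimension at least
$$
\Phi_{md}(g'+s)=\Phi_{md}(g')+\Phi_{md-g'}(s)\ \ge\ mdg'-\binom{g'}2+\Phi_w(s).
$$
The complex orthogonal group of size $g'$ acts freely on $L$ and preserves solutions. So every nonempty fibre over $A$ has dimension at least $\binom{g'}2$. The matrices $A$ that admit a solution therefore have codimension at least
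$$
\Phi_w(s)-e-\sum_i\Phi_d(\rho_i). \tag{6}
$$

*Positivity of (6).* If $s\ge w$, then (6) is at least $\tau(w)-h-m\tau(d)$, which is positive by (5).

If $s<w$, then $\Phi_w(s)=2s+\Phi_{w-2}(s)$ and $\Phi_d(\rho_i)=\rho_i+\Phi_{d-1}(\rho_i)$. So (6) is at least $\Phi_{w-2}(s)-\sum_i\Phi_{d-1}(\rho_i)$. This is positive when $\rho=0$, since $w>2$. When $\rho\ge1$,
$$
\Phi_{w-2}(s)\ge\Phi_{w-2}(\lceil\rho/2\rceil)\ge\frac\rho2\Big(w-\frac74-\frac\rho4\Big),
\qquad
\sum_i\Phi_{d-1}(\rho_i)\le\frac\rho2\Big(2d-1-\frac\rho m\Big),
$$
where the last bound uses $\sum_i\rho_i^2\ge\rho^2/m$. Since $\rho\le md$ and $m\ge4$, the difference is at least $\frac\rho2\big(w-\frac34-d-\frac{md}4\big)$. This is positive by (5).

There are finitely many choices of ranks, so the proposition follows. ∎

### A.3 Proof of Proposition 2

We may assume that every $A_i$ has rank $d$. Let $\Lambda_i$ be the leading $g\times g$ block of $\Sigma_i$, and put $N_i(Q)=Q^\top\Lambda_iQ$. Equation (4) implies that $A_i\tilde Q\in Z_{\omega_0}(N_i(Q))$ for all $i$.

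Remove the signed permutations from the complex orthogonal group. Partition the rest into finitely many smooth irreducible locally closed sets $\mathcal Q$, such that on each of them and for each $i$:

- the number $\gamma_i=\gamma_{\omega_0}(N_i(Q))$ is constant;
- $N_i(Q)$ is either always diagonal or never diagonal.

Pieces with some $\gamma_i=\infty$ give no solutions. For any other piece, the matrices $A$ that admit a solution $Q\in\mathcal Q$ have codimension at least $\sum_i\gamma_i-t$, where $t=\dim\mathcal Q$. We show that this is positive. Put $n_i=\dim N_i(\mathcal Q)$.

*Upper bound on the $n_i$.* If $N_i(Q)$ is always diagonal, it takes finitely many values, so $n_i=0\le\ell\gamma_i$.

Otherwise we use Friedland's theorem [12]: only finitely many complex matrices have prescribed eigenvalues and prescribed off-diagonal entries. All the $N_i(Q)$ have the eigenvalues of $\Lambda_i$. Hence $(N,D)\mapsto N-D$ has finite fibres on $N_i(\mathcal Q)\times\mathcal D_{\omega_0}$. Lemma 3 with $\eta=0$ gives $n_i<\ell\gamma_i$.

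The second case occurs for at least one $i$. Indeed, if all $N_i(Q)$ were diagonal, each column of $Q$ would be a common eigenvector of the $\Lambda_i$. By Assumption 1 it would have a single nonzero entry, and $Q$ would be a signed permutation. Thus $\sum_in_i<\ell\sum_i\gamma_i$.

*Lower bound on the $n_i$.* Fix $Q\in\mathcal Q$. The tangent space of $\mathcal Q$ at $Q$ is $\{KQ:K\in\mathcal T\}$, for a $t$-dimensional space $\mathcal T$ of skew-symmetric matrices. Choose $t$ entries $(j,j')$ with $j<j'$ that form coordinates on $\mathcal T$.

The differential of $N_i$ is $K\mapsto Q^\top(\Lambda_iK-K\Lambda_i)Q$, and
$$
(\Lambda_iK-K\Lambda_i)_{jj'}=(\Sigma_{ij}-\Sigma_{ij'})K_{jj'}.
$$
Its rank is at most $n_i$, and at least the number of chosen pairs with $\Sigma_{ij}\ne\Sigma_{ij'}$. Each pair is counted in at least $\ell$ views, so $\sum_in_i\ge\ell t$.

The two bounds give $t<\sum_i\gamma_i$. ∎

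### A.4 Proof of Theorem 2

For a real orthogonal $Q$ of size at most $g$ and diagonal $p\times p$ matrices $D_i$, put
$$
F_A(Q,D_1,\dots,D_\ell)=\big(A_i\tilde QD_i\tilde Q^\top A_i^\top\big)_{i\le\ell}.
$$
Suppose that the $D_i$ are positive and $F_A(Q,D)=F_A(I,\Sigma_1,\dots,\Sigma_\ell)$. Then $(A\tilde Q,D_1,\dots,D_\ell,I,\dots,I)$ produces the same law as $\Theta$. Indeed, the non-Gaussian part of the observations is unchanged, and the independent Gaussian part keeps its covariance.

**(a)** Let $Q$ range over $O(g_0)$, where $g_0=\min(g,md)$. We have $\binom{g_0}2+\ell p>\ell\tau(d)$, by hypothesis if $g_0=g$ and because $\binom{md}2>m\tau(d)$ otherwise. So the domain of $F_A$ has larger dimension than its target.

For generic $(A,\Sigma_1,\dots,\Sigma_\ell)$, the rank of $dF_A$ at $(I,\Sigma_1,\dots,\Sigma_\ell)$ takes its maximum value over all parameters. Since $F_A(Q_0Q,D)=F_{A\tilde Q_0}(Q,D)$, the rank at nearby points cannot be larger. It is therefore locally constant, and the fibre has positive dimension by the constant rank theorem. The first $g_0$ columns of a generic $A$ are independent, so distinct points of this fibre give distinct parameters.

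**(b)** We perturb a model in which the first two components have equal noise variances in every view. Note that $p+1\le\tau(d)$. Symmetric and skew-symmetric matrices are padded with zeros to size $p$ when needed.

Let $R_\theta$ be the rotation of angle $\theta$ in the first two coordinates. Put $R=R_{\pi/4}$ and $\omega_1=R\omega_0R^\top=\operatorname{diag}(-1,1)$. Define two spaces:

- $\mathcal V$ consists of the symmetric $g\times g$ matrices with zero diagonal and zero $(1,2)$ entry;
- $\mathcal E$ is spanned by $\omega_0$ and the diagonal $p\times p$ matrices.

Let
$$
\mathcal K=\{(N,T_1,\dots,T_\ell)\in\mathcal V\times\mathcal E^\ell:\ A_i(N+T_i)A_i^\top=0\text{ for all }i\le\ell\},
$$
and let $\pi_\omega(N,T)=(\operatorname{tr}\omega T_i)_{i\le\ell}$. We have
$$
\dim\mathcal K\ge\binom g2-1+\ell(p+1)-\ell\tau(d)=\ell-1>0 .
$$

*Step 1. For generic $A$, the map $\pi_\omega$ is injective on the complexification of $\mathcal K$, for every nonzero complex combination $\omega$ of $\omega_0$ and $\omega_1$.*

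For generic $A_i$, the $p+1$ matrices $A_i\omega_0A_i^\top$ and $\mathbf a_{ij}\mathbf a_{ij}^\top$ are independent. To see this, note that the three involving only $\mathbf a_{i1},\mathbf a_{i2}$ are independent, and can be completed to a basis by rank one matrices. So a nonzero element of $\mathcal K$ has $N\ne0$. If it is annihilated by $\pi_\omega$, then $A_i\in Z_\omega(N)$ for all $i\le\ell$.

Fix $\omega$. Partition the nonzero complex elements of $\mathcal V$ into the level sets $\mathcal N$ of $\gamma_\omega$. The sum $\mathcal V+\mathcal D_\omega$ is direct and is a hyperplane. Lemma 3 with $\eta=1$ thus gives $\dim\mathcal N<\ell\gamma$ on each level set with finite value $\gamma$.

The set $Z_\omega(N)$ depends only on the line through $N$. So the exceptional $A$ have codimension at least $\ell\gamma-(\dim\mathcal N-1)\ge2$. As $\omega$ ranges over a projective line, their union has codimension at least one.

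*Step 2. Choice of a perturbation.* Fix a generic real $A$. We claim that $\pi_{\omega_0}(\mathcal K)\not\subset\pi_{\omega_1}(\mathcal K)$. Otherwise $\pi_{\omega_1}^{-1}\pi_{\omega_0}$ would be an endomorphism of $\mathcal K$. For any complex eigenvalue $\lambda$ of it, $\pi_{\omega_0-\lambda\omega_1}$ would not be injective, contrary to Step 1.

Choose a real $(N,T)\in\mathcal K$ with $\boldsymbol\delta=\pi_{\omega_0}(N,T)\notin\pi_{\omega_1}(\mathcal K)$. Put
$$
D_i^*=\delta_i\mathbf e_1\mathbf e_1^\top,\qquad D_i^0=RD_i^*R^\top-T_i .
$$
The matrix $D_i^0$ is diagonal, since both of its terms have $(1,2)$ entry $\delta_i/2$.

Let $\Sigma$ be positive diagonal, with its first two entries equal and no other tie. The map $K\mapsto K\Sigma-\Sigma K$ is an isomorphism from the skew-symmetric $g\times g$ matrices with $K_{12}=0$ onto $\mathcal V$. Let $K^*$ be the preimage of $N$.

*Step 3. Construction of a second solution.* For $K$ as above, define
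$$
\Psi^A_\varepsilon(K,\theta,D)=\frac1\varepsilon\Big[F_A\big(e^{\varepsilon K}R_\theta,(\Sigma+\varepsilon D_i)_i\big)-F_A\big(I,(\Sigma)_i\big)\Big].
$$
Since $R_\theta$ commutes with $\Sigma$, this extends smoothly to $\varepsilon=0$, with
$$
\Psi_0^A(K,\theta,D)=\big(A_i(K\Sigma-\Sigma K+R_\theta D_iR_\theta^\top)A_i^\top\big)_{i\le\ell}.
$$
The domain and target both have dimension $\ell\tau(d)$. By construction, $\Psi_0^A(K^*,\pi/4,D^*)=\Psi_0^A(0,0,D^0)$.

The differential of $\Psi_0^A$ at $(K^*,\pi/4,D^*)$ is invertible. Indeed, a kernel vector $(\dot K,\dot\theta,\dot D)$ gives the element
$$
\big(\dot K\Sigma-\Sigma\dot K,\ (R\dot D_iR^\top+\dot\theta\,\delta_i\,\omega_1)_i\big)\in\mathcal K,
$$
whose image under $\pi_{\omega_1}$ is $2\dot\theta\boldsymbol\delta$. The choice of $\boldsymbol\delta$ forces $\dot\theta=0$. Injectivity of $\pi_{\omega_1}$ then gives $\dot K=0$ and $\dot D=0$.

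By the implicit function theorem, for all $(\varepsilon,\hat A,\hat D^0)$ near $(0,A,D^0)$, the equation
$$
\Psi_\varepsilon^{\hat A}(K,\theta,D)=\Psi_\varepsilon^{\hat A}(0,0,\hat D^0)
$$
has a solution near $(K^*,\pi/4,D^*)$. Fix a small $\varepsilon>0$. The parameters $(\hat A,(\Sigma+\varepsilon\hat D_i^0)_i)$ fill an open set. Each of them shares its law with a model whose first mixing column is close to $(\mathbf a_1+\mathbf a_2)/\sqrt2$. This vector differs from every $\pm\mathbf a_j$. For small enough neighborhoods, the two models are therefore not related by a signed permutation. ∎

### A.5 Proof of Proposition 3

Let $g_0=d+1$ if $\ell\le2$, and $g_0=\lceil3d/2\rceil+1$ if $\ell=3$. Let $G_i$ consist of the first $g_0$ columns of $A_i$. Since $g_0\le2d$, the kernels of generic $G_i$ have pairwise trivial intersections.

It suffices to find a nonzero symmetric $M$ with $G_iMG_i^\top=0$ for all $i\le\ell$. Indeed, write $\Sigma_1+t\operatorname{diag}(M,0)=\tilde Q_tD_t\tilde Q_t^\top$, with $Q_t\in O(g_0)$ and $D_t$ diagonal. For small $t$, the parameters $(A\tilde Q_t,D_t,\dots,D_t,I,\dots,I)$ are pairwise distinct and have the same law.

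Write $\mathbf u\vee\mathbf v=\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top$. For $\ell\le2$, take $M=\mathbf u\vee\mathbf v$ with nonzero $\mathbf u\in\ker G_1$ and $\mathbf v\in\ker G_2$.

For $\ell=3$, the triples in $\prod_{i\le3}\ker G_i$ with zero sum form a space of dimension at least $3(g_0-d)-g_0\ge2$. Take two independent triples $(\mathbf u_i)$ and $(\mathbf v_i)$, and set
$$
M=\mathbf u_1\vee\mathbf v_2-\mathbf u_2\vee\mathbf v_1=\mathbf u_3\vee\mathbf v_1-\mathbf u_1\vee\mathbf v_3 .
$$
The two expressions show that $G_iMG_i^\top=0$ for $i\le3$. The trivial intersections make $\mathbf u_1,\mathbf v_1,\mathbf u_2,\mathbf v_2$ independent, so $M\ne0$. ∎

### A.6 Lemmas

**Lemma 1.** *Suppose that the columns of $A$ are pairwise non-collinear and that all $\mathbf a_{ij}$ are nonzero. If $\Theta'$ produces the same law as $\Theta$ and $s_j$ is non-Gaussian, then $\mathbf a_j$ is collinear with a nonzero column of $A'$.*

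*Proof.* Let $\psi_k,\psi_k'$ be the log-characteristic functions of the components of the two models. For $\mathbf u=(\mathbf u_1,\dots,\mathbf u_m)$ near $0$,
$$
\sum_k\psi_k(\mathbf a_k^\top\mathbf u)-\sum_k\psi_k'(\mathbf a_k'^\top\mathbf u)+\sum_i\chi_i(\mathbf u_i)=0,
$$
where the continuous functions $\chi_i$ collect the noise terms.

Suppose that the conclusion fails. Then each term other than $\psi_j(\mathbf a_j^\top\mathbf u)$ is constant along some direction $\mathbf v$ with $\mathbf a_j^\top\mathbf v\ne0$. For $\chi_i$, take $\mathbf v$ supported on another view. Differentiate along all these directions, in the sense of distributions. Some derivative of $\psi_j$ then vanishes near $0$, so $\psi_j$ is a polynomial there.

Marcinkiewicz's theorem [7, Lemma 1.4.2] states that a law whose log-characteristic function is a polynomial near $0$ is Gaussian. This is a contradiction. ∎

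**Lemma 2.** *Let $J$ be symmetric of rank $r$, and let $\Delta$ be symmetric of size $n$ and rank $\rho$. Put $k=\lceil(r+\rho)/2\rceil$. The solutions $X$ of $XJX^\top=\Delta$ have codimension at least $\Phi_n(k)$.*

*Proof.* After changing bases and discarding unconstrained columns, we may take $J=I_r$ and $\Delta=\operatorname{diag}(I_\rho,0)$. Consider the solutions of rank $t$. Sylvester's rank inequality gives $\rho\ge2t-r$, so $r+\rho-t\ge k$.

The first $\rho$ rows are independent. Add $t-\rho$ other rows, chosen in finitely many ways, to obtain a matrix $Y$ of rank $t$. The map $Y\mapsto YY^\top$ is a submersion at matrices of full row rank. Prescribing $YY^\top$ therefore imposes $\tau(t)$ conditions.

Each remaining row lies in the row space of $Y$ and is orthogonal to the first $\rho$ rows. It is thus a combination of the $t-\rho$ added rows, which imposes $r+\rho-t$ conditions. The total is at least $\tau(t)+(n-t)k\ge\sum_{b=1}^n\min(b,k)$. ∎

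**Lemma 3.** *Let $p>d$, $g\ge2$, $\ell\ge4$ and $\eta\in\{0,1\}$ satisfy*
$$
\binom g2-\eta<\ell(\tau(d)-p). \tag{7}
$$
*Let $\mathcal N$ be a nonempty constructible set of symmetric $g\times g$ matrices, disjoint from $\mathcal D=\mathcal D_\omega$, on which $\gamma_\omega$ has a constant finite value $\gamma$. Suppose that $(N,D)\mapsto N-D$ has finite fibres on $\mathcal N\times\mathcal D$. If $\eta=1$, suppose also that its image lies in a linear hyperplane. Then $\dim\mathcal N<\ell\gamma$.*

*Proof.* Put $n=\dim\mathcal N$. Finiteness of the fibres gives $n+g\le\tau(g)-\eta$, that is,
$$
n\le\binom g2-\eta. \tag{8}
$$

*Step 1. Fixing the ranks.* Split $Z_\omega(N)$ according to $r=\operatorname{rank}(N-D)\ge1$ and $e=\operatorname{rank}E$. One nonempty part has codimension $\gamma$. For that part, let $f$ be the dimension of
$$
\mathcal D_r(N)=\{D\in\mathcal D:\operatorname{rank}(N-D)=r\}.
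$$
After shrinking $\mathcal N$ without changing $n$, we may assume that $r,e,f$ do not depend on $N$. Put $k=\lceil(r+e)/2\rceil\ge1$. We claim that
$$
\gamma\ge\Phi_d(k)-f-e,\qquad k\le p-d,\qquad f\le r,\qquad \nu:=\Phi_g(r)-n-f\ge\eta. \tag{9}
$$

The first bound is Lemma 2 with $\Delta=0$, since $(D,E)$ has $f+e$ parameters.

For the second, multiplying a $p\times p$ matrix by $X$ and $X^\top$ lowers its rank by at most $2(p-d)$. Hence $r+e\le2(p-d)$.

For the third, the cone at infinity of the closure of $\mathcal D_r(N)$ has dimension $f$. It consists of elements of $\mathcal D$ of rank at most $r$. These form a set of dimension at most $r$, because the plane $\{S:\operatorname{tr}\omega S=0\}$ contains at most two lines of singular matrices.

For the fourth, the matrices $N-D$ with $D\in\mathcal D_r(N)$ form a set of dimension $n+f$. It lies in the variety of symmetric matrices of rank at most $r$, which is irreducible and contained in no hyperplane.

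If $k\ge d$, then (9) gives $\gamma\ge\tau(d)-p$, and (7) and (8) finish the proof. Assume from now on that $k<d$, and define
$$
H(a)=\ell\big(\Phi_d(a)-2a\big)-\Phi_{g-1}(2a).
$$
Since $\Phi_g(r)=\Phi_{g-1}(r)+r\le\Phi_{g-1}(2k)+2k-e$, the bounds (9) give
$$
\ell\gamma-n\ \ge\ H(k)+(\ell-1)(2k-f-e)+\nu,\qquad\text{with }2k-f-e\ge0. \tag{10}
$$

*Step 2. All cases except $g=p=2d-2$.* For $0\le a<d$,
$$
H(a+1)-H(a)=\ell(d-a-2)-(g-1-2a)_+-(g-2-2a)_+ .
$$
When $a$ increases by one, the first term drops by $\ell$ and the rest rises by at most $4$. So $H$ is concave on $\{0,\dots,d\}$, with $H(0)=0$.

Let $q=\min(d,p-d)$, so that $1\le k\le q$ and $H(k)\ge(k/q)H(q)$. By (10), it suffices to show that $H(q)>-\eta$.

If $p\ge2d-1$, then $\Phi_d(q)-2q\ge\tau(d)-p$ and $\Phi_{g-1}(2q)\le\binom g2$. The claim follows from (7).

If $p\le2d-2$, then $q=p-d\le d-2$, and
$$
\ell\big(\Phi_d(q)-2q\big)\ge q(4d-6-2q).
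$$
For $g=p$ we have $\Phi_{g-1}(2q)=q(2d-1)$, so $H(q)\ge q\,(2(d-q)-5)$. For $g<p$ we have $\Phi_{g-1}(2q)\le\Phi_{p-2}(2q)=q(2d-3)$, so $H(q)\ge q\,(2(d-q)-3)$. Thus $H(q)>0$ unless $g=p$ and $d-q=2$, which is the excluded case.

*Step 3. The case $g=p=2d-2$.* Here $e=0$ and $k\le d-2$. A direct computation gives
$$
H(k)=(\ell-4)\,\Phi_{d-2}(k)-k .
$$
If $\ell\ge5$, then $H(k)\ge0$. If $\ell=4$, then (7) reads $d\le4+\eta$, so $k\le2+\eta$. In both cases $H(k)+\nu\ge-2$. Hence (10) is positive when $f<2k$.

There remains $f=r=2k$. We show that $\nu\ge r$, which suffices because $H(k)\ge-k$.

Let $D$ be a smooth point of an $f$-dimensional component of $\mathcal D_r(N)$. The space $W=\ker(N-D)$ has dimension $z=g-r\ge2$. Tangent vectors to $\mathcal D_r(N)$ at $D$ vanish on $W$ as quadratic forms. So the restrictions to $W$ of the forms in $\mathcal D$ span at most $g-f=z$ dimensions.

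We claim that the subspaces $W$ with this property have codimension at least $r$ in the Grassmannian. After a change of the first two coordinates, $\mathcal D$ is spanned by the forms $y_j^2$ for $j\ne2$, together with either $y_2^2$ or $y_1y_2$. The subspaces containing the second basis vector have codimension $g-z=r$.

For any other $W$, the restrictions of the $y_j$, $j\ne2$, span $W^*$. Choose a basis among them that includes $y_1$ unless $y_1|_W=0$. The coefficients of the other $r$ coordinates in this basis form a chart of the Grassmannian. The $z$ squares of the basis elements must span the restriction of $\mathcal D$. This has two consequences:

- Each of the $r-1$ remaining $y_j$ with $j\ne2$ is a multiple of a basis element. This imposes $z-1\ge1$ conditions for each.
- Either $y_2$ is also such a multiple, or $y_1|_W=0$. This imposes at least one further condition.

The claim follows. The matrices $N-D$ under consideration still form a set of dimension $n+f$. All fibres of the kernel map on symmetric matrices of rank $r$ have the same dimension. Hence $n+f\le\Phi_g(r)-r$, that is, $\nu\ge r$. ∎

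## B Identifiability results for $m=3$

With three views, the threshold is smaller than the value $d\sqrt3$ suggested by Corollary 1.

**Proposition 4.** *Let $m=3$ and $p>d\ge2$, with Gaussian components and noises. Generic $\Theta$ is identifiable if $2p\le3d-5$, and is not identifiable if $2p\ge3d-1$.*

*Proof.* If $2p\ge3d-1$, the number of parameters $3p(d+1)$ exceeds $\tau(3d)$. The constant rank theorem applied to $\Theta\mapsto C$ gives the second statement.

For the first, we use a theorem of Massarenti and Mella [13, Theorem 1.5]. Let $\mathcal X\subset\mathbb P^N$ be an irreducible non-degenerate variety of dimension $n$, with non-degenerate Gauss map. Suppose that its $(p+1)$-th secant variety has dimension $(p+1)n+p\le N$. Then a general point of its $p$-th secant variety lies on a unique $(p-1)$-plane spanned by $p$ points of $\mathcal X$. By the trisecant lemma, these $p$ points are unique too.

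For $\mathbf b=(\mathbf b_1,\mathbf b_2,\mathbf b_3)\in(\mathbb C^d)^3$ and $\lambda\in\mathbb C^3$, let $c(\mathbf b,\lambda)$ have off-diagonal blocks $\mathbf b_i\mathbf b_k^\top$ and diagonal blocks $\lambda_i\mathbf b_i\mathbf b_i^\top$. Then
$$
C=\sum_{j=1}^pc\big(\mathbf a_j,(1+\Sigma_{ij})_i\big).
$$
A generic value of $c$ determines $(\pm\mathbf b,\lambda)$. It therefore suffices to check the hypotheses above for the projectivized closure $\mathcal X$ of the image of $c$, taken inside its linear span.

*The Gauss map.* The off-diagonal blocks of a generic tangent space determine the lines spanned by the $\mathbf b_i$. Take $\mathbf y\ne0$ with $\mathbf y^\top\mathbf b_1=0$. Multiplying the first block row of the tangent space by $\mathbf y^\top$ gives the line spanned by $(\lambda_1\mathbf b_1,\mathbf b_2,\mathbf b_3)$. This line and its two analogues determine $\lambda$, and determine $\mathbf b$ up to scale. So the Gauss map is generically injective.

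*The secant dimension.* We show that, with $p+1$ components, $\Theta\mapsto C$ has an injective differential at some point. Put $q=p+1-d$ and $t=3d-2(p+1)\ge3$. Choose a generic decomposition
$$
\mathbb R^{p+1}=V_0\oplus V_1\oplus V_2\oplus V_3,\qquad\dim V_0=t,\quad\dim V_1=\dim V_2=\dim V_3=q.
$$
Let $A_i$ have row space $U_i=\bigoplus_{a\ne i}V_a$.

For each $k\ge1$, the entrywise products of vectors of $V_0$ with vectors of $V_0+V_k$ span $\mathbb R^{p+1}$. Indeed, this is a Zariski open condition. It holds when $V_0$ and $V_k$ are spanned by $1,x,\dots,x^{t-1}$ and by $x^t,x^{t+3},\dots,x^{t+3(q-1)}$, evaluated at $p+1$ distinct points.

Consider a kernel vector $(\dot A_i,\dot\Sigma_i)_i$. Define bilinear forms on $U_i\times\mathbb R^{p+1}$ by $\beta_i(A_i^\top\mathbf y,\mathbf v)=\mathbf y^\top\dot A_i\mathbf v$. The off-diagonal blocks give
$$
\beta_i(\mathbf u,\mathbf v)=-\beta_k(\mathbf v,\mathbf u)\qquad\text{on }U_i\times U_k,\quad i\ne k.
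$$
On $V_a\times V_b$, these relations link all the $\beta_i$ with $i\ne a$ and all the $-\beta_k^\top$ with $k\ne b$, unless $a=b\ne0$. In that case, the two forms $\beta_i$ have the same skew part and opposite symmetric parts. Hence
$$
\dot A_i=A_i(K+S_{i+1}-S_{i-1}),
$$
where view indices are cyclic, $K$ is skew-symmetric, and $S_k$ is a symmetric form supported on $V_k\times V_k$.

Take $I+\Sigma_i=\mu I+\Sigma$ for all $i$, where $\Sigma$ has distinct diagonal entries. Replace $S_k$ by $S_k/(2\mu)$ and let $\mu\to\infty$. The equations from the diagonal blocks converge to
$$
K\Sigma-\Sigma K+S_{i+1}-S_{i-1}+\dot\Sigma_i=0\qquad\text{on }U_i\times U_i .
$$
Comparing views $k-1$ and $k+1$ on $V_0\times(V_0+V_k)$ gives $\dot\Sigma_{k-1}=\dot\Sigma_{k+1}$, by the spanning property. Comparing them on $V_k\times V_k$ then gives $S_k=0$.

Thus $K\Sigma-\Sigma K+\dot\Sigma_1$ vanishes on every $V_a\times V_b$, which forces $K=0$ and $\dot\Sigma_1=0$. The limiting linear system has only the zero solution, so the same holds for large finite $\mu$. ∎
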